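# Networked Bandits with Side Rewards on an Unknown Relation Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked bandits of Tang and Zhou, playing an arm also collects the rewards of its neighbors in an undirected relation graph. That graph is an input to their policies. We ask what it costs not to have it, when an arm's neighbor list is revealed only by playing the arm. Suppose there are $K$ arms, and each strategy plays at most $M$ arms and covers at most $N$. With $m=\min\{n,K\}$, the minimax regret after $n$ slots is, up to logarithmic factors,

$$\min\{Nm,\ (KMN^2m^2)^{1/3}\}+\min\{Nn,\ \sqrt{MKn}\}.$$

For single-play with no degree bound, the cost of the unknown graph therefore levels off at $K^{5/3}$, whereas mapping the graph costs $K^2$. This saving is impossible on directed graphs and for deterministic policies. We also solve the case in which any $M$ arms may be played and neighborhoods have at most $K/M$ arms. There the regret can pass through four regimes, of orders $n^{2/3}$, $n^{1/3}$, $n^0$ and $n^{1/2}$.

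## I. Introduction

In a multi-armed bandit problem, a decision maker repeatedly chooses among options with unknown rewards. In social marketing the options are people, and a promotion sent to one person also reaches her friends. Tang and Zhou [1] model this by a relation graph $G$ on the arms. They distinguish *side observation*, where the neighbors' rewards are seen, from *side reward*, where they are also earned.

A promoter seldom owns the network, and may learn who a user's friends are only by approaching that user. Under side observation this hardly matters, since a near-optimal rate is attainable without the graph [2]. Under side reward the graph determines which strategy is best. This paper asks: **how much regret does it cost to collect side rewards without being given the relation graph?**

The obvious approach plays every arm once and then applies a known-graph policy. Mapping the graph in this way can cost order $KN$. But friendship is mutual: playing arm $j$ reveals what $j$ contributes to *every* strategy. A random sample of arms thus gives rough values for all strategies, and the remaining arms need to be tried only when they look nearly optimal. We show that this approach is optimal up to logarithms. The main difficulty is the lower bound for combinatorial-play, because the decision maker can choose which parts of a neighborhood to inspect.

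Our contributions are the following.

- We give one policy for all feasible sets. It needs no knowledge of the graph, its degrees, or the optimal reward (Theorem 1).
- For single-play, we determine the minimax regret for all $K,N,n$. The cost of the unknown graph levels off at $KN^{2/3}$ (Theorem 2).
- For combinatorial-play, we show that this cost grows by a factor $M^{1/3}$ on the worst feasible set. It reaches the cost of mapping only when $M$ is of order $N$ (Theorem 3).
- For a plain budget of $M$ arms and neighborhoods of size at most $K/M$, we determine the regret at every horizon (Theorem 4).

Section II formulates the problem. Section III presents the policy, and Section IV constructs hard graphs. Sections V–VII treat the three cases. Section VIII reviews related works, and Section IX concludes. The lemmas of Section IV are proved in the Appendix.

## II. Models and Problem Formulation

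The arms are the vertices of a fixed undirected graph $G$ on $V=\{1,\dots,K\}$. Let $N_i$ consist of $i$ and its neighbors. The rewards $X_{j,t}\in[0,1]$ are independent across arms and slots, and arm $j$ has a fixed distribution with mean $\mu_j$. Write

$$\mu(A)=\sum_{j\in A}\mu_j,\qquad Y(S)=\bigcup_{i\in S}N_i,\qquad \sigma(S)=\mu(Y(S)).$$

The feasible set $F$ consists of nonempty sets of at most $M$ arms, called strategies. Every arm belongs to some strategy. *Single-play* is the case $M=1$.

The decision maker knows $K$, $F$ and $n$, and may randomize. She knows neither $G$ nor the reward distributions. At slot $t$ she plays some $S_t\in F$. She then sees $N_i$ for each $i\in S_t$, and she sees and earns $X_{j,t}$ for each $j\in Y(S_t)$. With $\sigma^*=\max_{S\in F}\sigma(S)$, her regret is

$$\mathfrak R_n=\mathbf E\sum_{t=1}^n\bigl(\sigma^*-\sigma(S_t)\bigr).$$

For $M\le N\le K$, define

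$$\mathfrak R^*_n(K,N,M)=\max_F\ \inf_{\text{policy}}\ \sup\ \mathfrak R_n .$$

The supremum is over all reward distributions and all graphs with $|Y(S)|\le N$ for every $S\in F$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Table I. Summary of notations**

| Symbol | Meaning |
|---|---|
| $m$ | $\min\{n,K\}$ |
| $\Lambda$ | $\ln(3Kn)$ |
| $\ell$ | $4M\Lambda$ |
| $D(x)$ | $\min\{xm,\ (KMx^2m^2)^{1/3}\}$ |
| $\Phi$ | $\min\{nN,\ D(N)+\sqrt{MKn}\}$ |

## III. A Policy for Unknown Relation Graphs

Call an arm *old* if it has been played, and *new* otherwise. At any time a strategy splits as $S=U\cup W$, with $U$ old and $W$ new, and

$$\sigma(S)=\mu(Y(U))+\mu\bigl(Y(W)\setminus Y(U)\bigr).$$

The set $Y(U)$ is known, so the first term can be learned from observed rewards. We estimate the second term by a survey of random arms. Each arm receives an independent uniform label $\theta_j\in[0,1]$. The survey plays the arms with $\theta_j\le\rho$ and records one reward $Z_j$ from each. Put

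$$Z_\rho(A)=\sum_{j\in A}Z_j\mathbf 1\{\theta_j\le\rho\}.$$

Since $G$ is undirected, $j\in Y(W)$ exactly when $N_j$ meets $W$. Hence $Z_\rho(Y(W)\setminus Y(U))$ can be computed without playing $W$.

Let $g(\rho)=\max\{1,m/(\rho K)\}^2$. The policy runs Algorithm 1 and then Algorithm 2, stopping after $n$ slots in total.

**Algorithm 1 (Survey).**

1. Set $\rho=2^{-\lceil\log_2K\rceil}$.
2. In increasing order of labels, give one slot to each unsurveyed arm $j$ with $\theta_j\le\rho$. In that slot, play a strategy containing $j$ and record $Z_j=X_{j,t}$.
3. Compute $H=\max_{S\in F}Z_\rho(Y(S))$. If $H<8\ell g(\rho)$ and $\rho<1$, double $\rho$ and return to Line 2.
4. For $W\neq\emptyset$, output the estimate $\psi(U,W)=Z_\rho(Y(W)\setminus Y(U))/\rho$ and the radius $\beta(W)=3\sqrt{\ell H}/\rho$.

We always set $\psi(U,\emptyset)=\beta(\emptyset)=0$.

**Algorithm 2 (Elimination).** Set $F_1=F$. In phase $k=1,2,\dots$, put $\Delta_k=K2^{-k}$ and do the following.

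1. Reset every observation count $O_j$ and empirical mean $\overline X_j$ to zero. Update them after each play.
2. For a strategy with current split $(U,W)$, define
$$w(S)=\beta(W)+\bigl|\{j\in Y(U):O_j=0\}\bigr|+\Bigl(\ell\sum_{j\in Y(U),\,O_j>0}\frac1{O_j}\Bigr)^{1/2}.$$
While some $S\in F_k$ has $w(S)>\Delta_k$, play the first such $S$ in a fixed order.
3. Put $\hat\sigma(S)=\psi(U,W)+\sum_{j\in Y(U)}\overline X_j$. Let $F_{k+1}$ consist of the $S\in F_k$ with $\hat\sigma(S)\ge\max_{F_k}\hat\sigma-2\Delta_k$.

**Lemma 1.** Suppose that $\psi$ and $\beta$ are fixed before Algorithm 2 starts, and that every split with $W\neq\emptyset$ that can occur satisfies

$$\bigl|\psi(U,W)-\mu(Y(W)\setminus Y(U))\bigr|\le\beta(W),\qquad \beta(W)\ge1. \tag{1}$$

Let $W_t$ be the new part of $S_t$. Then the regret of Algorithm 2 is at most

$$8\,\mathbf E\sum_t\beta(W_t)+O\bigl(\Lambda K+\Lambda^{3/2}\sqrt{MKn}\bigr).$$

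*Proof.* We always have $w(S)\ge n^{-1/2}$, so a phase with $\Delta_k<n^{-1/2}$ never ends. There are therefore at most $2\Lambda$ phases.

The plays in a phase do not depend on the rewards of that phase. Given the earlier history, its final counts are thus deterministic. By Hoeffding's inequality and (1), each $S\in F_k$ satisfies $|\hat\sigma(S)-\sigma(S)|\le w(S)\le\Delta_k$ at the end of the phase, except with probability $2e^{-2\ell}$. Since $|F|\le(3K)^M$, all these bounds hold except with probability $1/(Kn)$. Their failure adds at most $1$ to the regret.

When they hold, an optimal strategy is never eliminated, and every member of $F_k$ has gap at most $4\Delta_{k-1}=8\Delta_k$. So slot $t$ costs at most $8w(S_t)$.

Within one phase, the second terms of $w(S_t)$ add up to at most $K$. The sums $\sum_j1/O_j$ add up to at most $K(1+\ln n)\le K\Lambda$. By Cauchy–Schwarz, the third terms add up over all phases to at most $\sqrt{2\ell nK\Lambda^2}$. ∎

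If $G$ is known, all arms can be treated as old, and Lemma 1 gives regret $\tilde O(K+\sqrt{MKn})$. The next theorem bounds the additional cost of an unknown graph.

**Theorem 1.** For every feasible set, graph and reward distributions, the policy satisfies

$$\mathfrak R_n\lesssim\Lambda^{1/3}D(\sigma^*)+\Lambda K+\Lambda^{3/2}\sqrt{MKn}.$$

In particular, $\mathfrak R_n^*(K,N,M)\lesssim\Lambda^{3/2}\Phi$.

*Proof.* Assume $\sigma^*>0$. Put $y=\sigma^*m$ and $\Psi=\min\{y,(\ell Ky^2)^{1/3}\}$, so that $\Psi\lesssim\Lambda^{1/3}D(\sigma^*)$.

**1. Accuracy of the survey.** For every arm, define $Z_j$ as its reward at the slot given by the rank of $\theta_j$, even if the survey stops earlier. Given the labels, the $Z_j$ are independent and have the arms' distributions. Thus $Z_\rho(A)$ is a sum of independent $[0,1]$ variables, with mean $\rho\mu(A)$ and variance at most $\rho\mu(A)$. By Bernstein's inequality,

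$$|Z_\rho(A)-\rho\mu(A)|\le\sqrt{2\ell\rho\mu(A)}+\ell \tag{2}$$

except with probability $2e^{-\ell}$.

There are at most $(3K)^M$ disjoint pairs $(U,W)$ with $|U|+|W|\le M$, and at most $2K$ values of $\rho$. So (2) holds for all these $\rho$ and all $A=Y(W)\setminus Y(U)$, except with probability $1/(Kn)$. Failure again costs at most $1$, and we work on the event that (2) holds. Since $\sqrt{2\ell x}\le x/2+\ell$, it gives

$$\tfrac12\rho\sigma^*-2\ell\le H\le\tfrac32\rho\sigma^*+2\ell. \tag{3}$$

**2. Cost of the survey.** By (3), the survey stops once $\rho\sigma^*\ge20\ell g(\rho)$, that is, once

$$\rho\ge\rho_0:=\max\Bigl\{\frac{20\ell}{\sigma^*},\ \Bigl(\frac{20\ell m^2}{K^2\sigma^*}\Bigr)^{1/3}\Bigr\}.$$

The initial $\rho$ is at most $1/K\le\rho_0$, so only arms with $\theta_j\le2\rho_0$ are surveyed. The expected cost is at most $\sigma^*\min\{m,2\rho_0K\}\lesssim\Psi$. Here we used $\min\{y,\ell K\}\le(\ell Ky^2)^{1/3}$.

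**3. Cost of new arms.** If the survey ends with $\rho=1$, no arm is new. If it ends with $\rho<1$, then $H\ge8\ell g(\rho)$, and (3) yields

$$\rho\sigma^*\ge4\ell g(\rho),\qquad H/2\le\rho\sigma^*\le5H/2.$$

For a split of a feasible strategy, $\mu(Y(W)\setminus Y(U))\le\sigma^*$. By (2), the error of $\psi$ is at most $(\sqrt{5\ell H}+\ell)/\rho\le\beta(W)$. Hence (1) holds.

At most $m$ slots contain a new arm, so

$$\sum_t\beta(W_t)\le3m\sqrt{2\ell\sigma^*/\rho}\lesssim\Psi.$$

The last step uses $\rho\sigma^*\ge4\ell$ for the first branch of $\Psi$, and $\rho^3\ge4\ell m^2/(K^2\sigma^*)$ for the second. Lemma 1 now gives the first claim.

For the second claim, note that $\sigma^*\le N$ and $\mathfrak R_n\le nN$, and that

$$D(N)\ge K\ \text{ if }nN\ge K,\qquad D(N)=nN\ \text{ otherwise}. \tag{4}$$

∎

## IV. Hard Relation Graphs

Our hard instances have constant rewards, so only the graph must be learned. *Targets* have reward $1$ and are poor arms to play. *Candidates* have reward $0$ and many target neighbors. A *planted* candidate is slightly better than an *ordinary* one. Unused arms are isolated and have reward $0$.

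Fix an even integer $b\ge96$ and an integer $a\le b/2$. A *cell* is a set of $b$ targets. A candidate is *light* on a cell if it is adjacent to a uniformly random subset of $b/2$ of these targets. It is *heavy* if the subset has size $b/2+a$. All these subsets are drawn independently.

A **plain block** has one cell and $b$ candidates. An ordinary candidate is light on the cell, and a planted one is heavy. For plain blocks we set $h=1$.

For combinatorial-play we need a candidate whose advantage appears only when it is played with the right companions. We obtain it from sparse parity constraints.

**Lemma 2.** There is a constant $\kappa\in(0,1]$ such that, for every $h\ge3$, there are $A\in\mathbb F_2^{8h\times h}$ and $y^\circ\in\mathbb F_2^{8h}$ with the following properties.

1. Each row of $A$ has three ones, and each column has at most $600$.
2. Any set of at most $\kappa h$ rows is linearly independent.
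3. The vector $y^\circ$ differs from every $Ax$ in at least $2h$ coordinates.

A **parity block** of order $h$ has $hb$ candidates and $64h$ cells. View each row $e$ of $A$ as a set of three variables. There is one cell $(e,\pi)$ for each row $e$ and each $\pi\in\mathbb F_2^{\,e}$.

Each variable $f$ has two *literal* arms $(f,0)$ and $(f,1)$, of reward $0$. Literal $(f,\xi)$ is adjacent to all of cell $(e,\pi)$ when $f\in e$ and $\pi_f\ne\xi$. An assignment $x\in\mathbb F_2^h$ is played by choosing the literals $(f,x_f)$. In each row it covers every cell except $(e,x|_e)$, so it earns $56hb$ from the block.

Each candidate independently draws a uniform $x'\in\mathbb F_2^h$. Its *signature* is $y=Ax'$ if it is planted, and $y=y^\circ+Ax'$ if it is ordinary. It is heavy on $(e,\pi)$ when the parity of $\pi$ equals $y_e$, and light otherwise. Added to the assignment $x$, it gains

$$4hb+a\,\bigl|\{e:(Ax)_e=y_e\}\bigr|.$$

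Put $v=4hb+6ha$, so that $4hb\le v\le7hb$. By Lemma 2, the following holds.

> **(P)** With any assignment, an ordinary candidate gains at most $v$ and a planted candidate gains at most $v+2ha$. A planted candidate gains exactly $v+2ha$ with its own $x'$.

A **group** consists of $B\geq1$ blocks of the same kind. It has $J=Bhb$ candidates, one of which is chosen uniformly and planted. We always take

$$\nu=\min\{n,J\},\qquad a=\Bigl\lceil\frac b2\min\Bigl\{1,\Bigl(\frac J{b\nu}\Bigr)^{1/3}\Bigr\}\Bigr\rceil. \tag{5}$$

**Lemma 3.** Consider an instance with $r$ disjoint, independent groups that have the same parameters. Suppose that all rewards, and all edges other than candidate–target edges, are fixed. Suppose also that every feasible $S$ with $s_T$ targets and $s_C$ candidates, of which $s_P$ are planted, satisfies

$$\sigma^*-\sigma(S)\ge\frac{hb}4\bigl(s_T+(s_C-r)_+\bigr)+ha\,(r-s_P). \tag{6}$$

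Then the regret of every policy, averaged over the graph, is

$$\gtrsim rh\min\{b\nu,\ (Jb^2\nu^2)^{1/3}\}.$$

We also need a standard bound for noisy rewards.

**Lemma 4.** Let $K\ge16M$, let $G$ have no edges, and let every nonempty set of at most $M$ arms be feasible. Every policy has regret $\gtrsim\min\{Mn,\sqrt{MKn}\}$ for some Bernoulli rewards.

Consequently, when $K\ge16M$,

$$\mathfrak R_n^*\gtrsim D(N)\quad\text{implies}\quad\mathfrak R_n^*\gtrsim\Phi. \tag{7}$$

Indeed, for $n\ge K/M$, Lemma 4 supplies the term $\sqrt{MKn}$. For $n<K/M$, that term is below $K$, and (4) gives $\Phi\le2D(N)$.

## V. Single-play with Side Rewards

Surveying a fraction $\rho$ of the arms costs about $\rho KN$. It leaves an uncertainty of about $\sqrt{N/\rho}$ for each of up to $m$ arms still to be tried. Balancing the two gives $(KN^2m^2)^{1/3}$. The next theorem shows that no policy does better.

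**Theorem 2.** Let $M=1$, $K\ge16$ and $1\le N\le K$. Then $\Phi\lesssim\mathfrak R_n^*(K,N,1)\lesssim\Lambda^{3/2}\Phi$, where

$$\Phi\asymp\begin{cases}nN,&n\le K/N,\\ (KN^2n^2)^{1/3},&K/N\le n\le K,\\ KN^{2/3},&K\le n\le KN^{4/3},\\ \sqrt{Kn},&n\ge KN^{4/3}.\end{cases}$$

*Proof.* By Theorem 1 and (7), it suffices to prove $\mathfrak R_n^*\gtrsim D(N)$. If $N<200$, then $D(N)\lesssim m\le\min\{n,\sqrt{Kn}\}$, and Lemma 4 applies.

Otherwise let $b$ be the largest even integer at most $N/2$. Take one group of $B=\lfloor K/(2b)\rfloor$ plain blocks. All neighborhoods have size at most $N$. Playing a target earns $1$, an ordinary candidate earns $b/2$, and the planted candidate earns $b/2+a$. So (6) holds with $r=h=1$. Since $b\asymp N$, $J\asymp K$ and $\nu\asymp m$, Lemma 3 gives the bound. ∎

The saving over mapping depends on both mutual links and randomization.

**Proposition 1.** Let $M=1$, $K\ge16$ and $2\le N\le K$. If $G$ may be directed, with $N_i$ the closed out-neighborhood, every policy has worst-case regret $\gtrsim Nm$. The same holds on undirected graphs for every deterministic policy.

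*Proof.* Let all rewards equal $1$, and put $n'=\min\{n,\lfloor K/2\rfloor\}$.

In the directed case, let one uniformly random arm point to $N-1$ others, with no further edges. The lists of the other arms say nothing about it. So it is missed in the first $n'$ slots with probability at least $1/2$, at a cost of $N-1$ per slot.

In the deterministic case, run the policy for $n'$ slots on the empty graph. Then place a star on $\min\{N,\lceil K/2\rceil\}$ arms that it has not played. The run is unchanged, and each of these slots costs $\gtrsim N$. ∎

## VI. Combinatorial-play with Side Rewards

The factor $M^{1/3}$ in Theorem 1 comes from making the survey accurate for all strategies at once. One might hope to avoid it, since there are only $K$ neighbor lists to learn. Parity blocks show that it is necessary.

**Theorem 3.** For $M\le N\le K$, $K\ge16M$ and every $n$,

$$\Phi\lesssim\mathfrak R_n^*(K,N,M)\lesssim\Lambda^{3/2}\Phi.$$

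*Proof.* Again it suffices to prove $\mathfrak R_n^*\gtrsim D(N)$. Put $h=\lfloor M/10^4\rfloor$. If $h<3$, then $M$ is bounded, and the bound follows from Theorem 2.

Otherwise let $b$ be the largest even integer at most $N/(67h)$. Then $b\ge96$. A parity block with its own literals has $65hb+2h\le67hb\le N$ arms. Take one group of $B=\lfloor K/(67hb)\rfloor$ such blocks.

Let $F$ contain all singletons, and all sets consisting of one candidate and an assignment of that candidate's block. This family does not depend on the random edges. Each strategy has at most $h+1\le M$ arms and covers at most $N$.

By (P), $\sigma^*\ge56hb+v+2ha$, while a strategy without the planted candidate earns at most $56hb+v$. A strategy containing a target is a singleton and earns $1$. So (6) holds with $r=1$.

Finally, $h\asymp M$, $hb\asymp N$, $J\asymp K$ and $\nu\asymp m$. Lemma 3 gives regret

$$\gtrsim\min\{hb\nu,\ (Jh(hb)^2\nu^2)^{1/3}\}\asymp D(N).\qquad∎$$

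## VII. Combinatorial-play under a Budget

Now let every nonempty set of at most $M$ arms be feasible, as in the advertising example of [1]. We consider graphs with $|N_i|\le d:=\lfloor K/M\rfloor$. This is the density at which one strategy could just cover the network.

The survey can now play $M$ arms per slot. Moreover, once $n>d$, there are too few new arms to fill every slot. The uncertainty of a strategy grows as the square root of its number of new arms, and this produces a regime of order $n^{1/3}$.

**Theorem 4.** Let $K\ge16M$ and put

$$\tau=\min\{n^{2/3},\ (dm)^{1/3},\ d\}.$$

The minimax regret of the budget problem is $\gtrsim K\tau+\sqrt{MKn}$ and $\lesssim\Lambda^{3/2}(K\tau+\sqrt{MKn})$.

For $d\ge\sqrt K$, the term $K\tau$ equals $Kn^{2/3}$ up to $n=d$, and $K(dn)^{1/3}$ from there up to $n=K$. It then stays constant until $\sqrt{MKn}$ overtakes it.

*Proof.*

**1. Upper bound.** Fix $\rho=\tau/d$ and survey the arms with $\theta_j\le\rho$, playing $M$ per slot. This takes at most $\rho K/M+1\le3\tau$ slots in expectation, each costing at most $K$. Inequality (2) holds as before.

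Run Algorithm 2 with $s=d|W|$ and

$$\psi(U,W)=\min\{s,\ Z_\rho(Y(W)\setminus Y(U))/\rho\},\qquad\beta(W)=3\sqrt{\ell s/\rho}.$$

The estimated quantity lies in $[0,s]$. By (2), the error is at most $\sqrt{2\ell s/\rho}+\min\{s,\ell/\rho\}\le\beta(W)$, so (1) holds.

If $\tau=d$, no arm is new. Otherwise $\tau^3=m\min\{m,d\}$. At most $m$ slots contain new arms, and $\sum_t|W_t|\le\min\{mM,K\}$. By Cauchy–Schwarz and $Md\le K$,

$$\sum_t\beta(W_t)\le6\sqrt{\frac{\Lambda Md^2\,m\min\{mM,K\}}\tau}\le6\sqrt\Lambda\,K\tau.$$

Lemma 1 gives the upper bound.

**2. Reductions for the lower bound.** Lemma 4 supplies $\sqrt{MKn}$ when $n\ge K/M$. For smaller $n$, that term is at most $K\le K\tau$. It remains to prove the bound $K\tau$.

If $d<200$, then $K\tau\lesssim M$, and Lemma 4 suffices. So assume $d\ge200$. Minimax regret is nondecreasing in $n$, and $\tau$ is constant for $n\ge\min\{K,d^2\}$. So assume also that $n\le\min\{K,d^2\}$.

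**3. Short horizons.** Suppose $n<1200\cdot10^4d$. Take $r=M$ groups, each a single plain block, with $b$ the largest even integer at most $d/2$. Then

$$\sigma^*\ge M(b/2+a),\qquad\sigma(S)\le s_T+(M-s_T)b/2+s_Pa.$$

So (6) holds. Here $J=b\asymp d$ and $\nu\asymp n$, and Lemma 3 gives regret $\gtrsim Mdn^{2/3}\gtrsim K\tau$.

**4. Long horizons: the graph.** Otherwise put

$$h=\Bigl\lfloor\frac n{10^4d}\Bigr\rfloor,\qquad B=\Bigl\lfloor\frac h{1200}\Bigr\rfloor,\qquad r=\Bigl\lfloor\frac M{h+1}\Bigr\rfloor,$$

and let $b$ be the largest even integer at most $d/(65h)$. We have $1200\le h\le\min\{d,2M\}/10^4$. Hence $B,r\ge1$ and $b\ge96$.

Take $r$ groups of $B$ parity blocks. The blocks of one group share the same $h$ variables and their literals. Add dummy variables, each with two literals and no adjacent targets, until there are $M-r$ variables in all. Give every variable a private *core* of $14hb$ arms with reward $1$, adjacent only to its two literals. The cores make it profitable to play a full assignment, which leaves room for only $r$ candidates per slot.

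A literal is adjacent to at most $2400bB\le2hb\le v/2$ targets. A core has size at least $2v$. Every closed neighborhood has at most $65hb\le d$ arms. The number of arms used is

$$(M-r)(2+14hb)+65rBhb\le16Mhb\le K.$$

**5. Long horizons: the gap.** All full assignments earn the same amount $\sigma_0$. By (P), $\sigma^*\ge\sigma_0+r(v+2ha)$.

Let $S$ be feasible, and let $u$ be the number of variables with no literal in $S$. Keep the candidates of $S$ and one literal of each represented variable. Delete the other arms, and let $z\ge s_T$ be their number. The budget constraint gives

$$r-s_C\ge z-u,\qquad\text{and hence}\qquad u\ge(s_C-r)_+.$$

Each deletion loses at most $v/2$. Indeed, a target or core arm is worth $1$, and a second literal contributes only its targets. Now add a literal for each missing variable. Each addition gains a whole core, worth at least $2v$. By (P), the resulting set earns at most $\sigma_0+s_Cv+2ha\,s_P$. Therefore

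$$
\begin{aligned}
\sigma^*-\sigma(S)&\ge(r-s_C)v+2uv-zv/2+2ha(r-s_P)\\
&\ge(z/2+u)v+2ha(r-s_P),
\end{aligned}
$$

which implies (6).

Finally, $rh\asymp M$, $b\asymp d^2/n$ and $J\asymp\nu\asymp n$. Lemma 3 gives regret $\gtrsim Mnb^{2/3}\asymp K(dn)^{1/3}\ge K\tau$. ∎

## VIII. Related Works

Tang and Zhou [1] formulated the side-reward problems studied here. With the graph given, their bounds are $49K\sqrt{nK}$ for single-play and order $n^{5/6}$ for combinatorial-play. Fang and Tao [3] study neighborhood payoffs in a linear model.

With a known graph, the problem is a combinatorial semi-bandit on the sets $Y(S)$. Mapping the graph and then applying Kveton et al. [4] gives $\tilde O(KN+\sqrt{NKn})$. Independence or covariance information improves the second term [5], [6], but does not affect the cost of mapping. Our contribution is the replacement of $KN$ by $D(N)$, together with matching lower bounds. We claim no novelty for the term $\sqrt{MKn}$.

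The closest work is by Carpentier and Valko [7], who seek the most influential node of an unknown graph. Their model has single-play, unit node values, and edges redrawn at each slot. It overlaps with ours on fixed graphs with unit rewards. Their policy BARE samples random nodes, uses symmetry to estimate all influences, and then runs a bandit policy. Our survey follows this idea. In our notation their bound is $O(\min\{Nn,\ ND_*+\sqrt{ND_*n}\})$, where the *detectable dimension* $D_*$ can be as large as $K$. At $n=K$ and $N\asymp K$, its worst case is of order $K^2$, compared with $\tilde O(K^{5/3})$ in Theorem 1.

Estimating coverage from random nodes is also central to offline seeding [8], [9], where the goal is an approximate optimum in little time or with few queries. Recent work on unknown network interference [10], [11] infers the network from noisy outcomes rather than from revealed neighbor lists.

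The use of separate samples in each elimination phase goes back to Auer [12]. Lemma 4 uses the standard argument of [13], and a bound of this form appears in [14]. Lemma 2 is a standard fact about sparse random matrices. Bogdanov, Obata and Trevisan [15] used such matrices to make satisfiable and far-from-satisfiable systems indistinguishable by few queries. Our parity blocks embed their idea in a coverage problem in which each constraint can be read only through many weak observations.

## IX. Conclusion

We determined, up to logarithmic factors, the cost of collecting side rewards on an unknown relation graph. Mutual links reduce the cost of discovery from $KN$ to $K(MN^2)^{1/3}$, and this is optimal on the worst feasible set.

Three limitations remain. The upper and lower bounds differ by a factor of up to $\Lambda^{3/2}$. The budget problem is solved for the degree bound $\lfloor K/M\rfloor$, and we do not know its rate for general degree bounds. Finally, the policy searches over $F$. It takes polynomial time for single-play, but may take exponential time for combinatorial-play, where the offline problem is already NP-hard.

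## References

[1] S. Tang and Y. Zhou, "Networked stochastic multi-armed bandits with combinatorial strategies," arXiv:1503.06169, 2015.

[2] A. Cohen, T. Hazan and T. Koren, "Online learning with feedback graphs without the graphs," ICML, 2016.

[3] M. Fang and D. Tao, "Networked bandits with disjoint linear payoffs," KDD, 2014.

[4] B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," AISTATS, 2015.

[5] R. Combes, M. S. Talebi, A. Proutiere and M. Lelarge, "Combinatorial bandits revisited," NeurIPS, 2015.

[6] J. Zhou, P. Gaillard, T. Rahier, H. Zenati and J. Arbel, "Towards efficient and optimal covariance-adaptive algorithms for combinatorial semi-bandits," NeurIPS, 2024.

[7] A. Carpentier and M. Valko, "Revealing graph bandits for maximizing local influence," AISTATS, 2016.

[8] C. Borgs, M. Brautbar, J. Chayes and B. Lucier, "Maximizing social influence in nearly optimal time," SODA, 2014.

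[9] D. Eckles, H. Esfandiari, E. Mossel and M. A. Rahimian, "Seeding with costly network information," arXiv:1905.04325, 2019.

[10] A. Gleich, E. Laber and A. Volfovsky, "Adaptive policy learning under unknown network interference," arXiv:2605.11191, 2026.

[11] X. Wang, H. Bastani, O. Bastani and Z. Ren, "Learning to target with network interference," arXiv:2605.27794, 2026.

[12] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," JMLR, 2002.

[13] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire, "The nonstochastic multiarmed bandit problem," SIAM J. Comput., 2002.

[14] T. Lattimore, B. Kveton, S. Li and C. Szepesvári, "TopRank: A practical algorithm for online stochastic ranking," NeurIPS, 2018.

[15] A. Bogdanov, K. Obata and L. Trevisan, "A lower bound for testing 3-colorability in bounded-degree graphs," FOCS, 2002.

## Appendix

### A. Proof of Lemma 2

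Draw $16h$ independent uniform triples of columns as rows, and take $\kappa=10^{-8}$. If $s$ rows sum to zero, they touch at most $3s/2$ columns. For $1\le s\le\kappa h$, the probability that some $s$ rows touch so few columns is at most

$$\binom{16h}s\binom h{\lfloor3s/2\rfloor}\Bigl(\frac{3s}{2h}\Bigr)^{3s}\le\bigl(360\sqrt{s/h}\bigr)^s.$$

These probabilities sum to less than $0.04$.

Delete every row that touches a column with more than $600$ ones. Each column of a given row lies in at most $48$ other rows in expectation. By Markov's inequality, the row is deleted with probability at most $3\cdot48/600=0.24$. So more than half of the rows are deleted with probability at most $0.48$. With positive probability, we can therefore keep $8h$ rows satisfying properties 1 and 2.

By Hoeffding's inequality, a uniform vector is within distance $2h$ of a given $Ax$ with probability at most $e^{-h}$. Since $2^he^{-h}<1$, some $y^\circ$ satisfies property 3. ∎

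### B. Proof of Lemma 3

Put $\varepsilon=a/b$. By (5), $b^{2/3}/2\le a\le b/2$, so $\varepsilon^{-2}\le b$. Define

$$\eta=(\kappa/1536)^2,\qquad L=\lfloor\eta/\varepsilon^2\rfloor\le b/4,\qquad q_0=\frac{\eta\kappa h}{2\varepsilon^2},\qquad q=\frac{Bq_0}8.$$

**1. One cell.** Fix a candidate. A *query* asks whether a given target is adjacent to it. By symmetry, the answers to distinct queries in one cell are draws without replacement from an urn of $b$ balls, however the queries are chosen. The urn has $b/2$ marked balls in the light case and $b/2+a$ in the heavy case.

Suppose that $s$ of the first $t<L$ draws were marked. The KL divergence of the next heavy draw from the next light draw is at most their $\chi^2$ divergence, which is

$$\frac{a^2}{(b/2-s)(b/2-t+s)}\le16\varepsilon^2.$$

By the chain rule and Pinsker's inequality, the first $L$ answers in the two cases are within total variation distance $\sqrt{8L}\,\varepsilon\le3\sqrt\eta$.

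**2. One candidate.** We claim that, for any adaptive procedure making at most $q_0$ queries, the transcripts for an ordinary and a planted candidate are within total variation distance $1/4$. For a plain block this follows from Step 1, since $\lfloor q_0\rfloor\le L$.

For a parity block, draw a light and a heavy answer sequence for each cell. Couple them so that their first $L$ entries agree with probability at least $1-3\sqrt\eta$. Do this independently across cells and independently of the signature $y$. The bit $y_e$ selects which sequence each cell of row $e$ uses.

Call a row *exposed* if the coupling fails in one of its cells. The expected number of exposed rows is at most $64h\cdot3\sqrt\eta=\kappa h/8$. So with probability at least $3/4$, at most $\kappa h/2$ rows are exposed. Fix sequences with this property, and fix the procedure's random choices.

A query in row $e$ can be answered without reading $y_e$, unless the row is exposed or the queried cell has already received $L$ queries. At most $q_0/(L+1)\le\kappa h/2$ cells receive more than $L$ queries. The whole run is thus a decision tree that reads at most $\kappa h$ coordinates of $y$.

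By Lemma 2, any set of at most $\kappa h$ coordinates is uniform under both signature distributions. Every leaf therefore has the same probability in both cases, which proves the claim.

**3. One group.** Consider a procedure that adaptively reads the lists of at most $q$ targets and at most $J/8$ candidates of a group. We claim that it reads the list of the planted candidate with probability at most $1/2$.

Let $\mathbf P_i$ be the law when candidate $i$ is planted, and $\mathbf P_0$ the law when all candidates are ordinary. Let $E_i$ be the event that the procedure reads the list of $i$, or the lists of more than $q_0$ targets in the block of $i$.

Given the edges of all other candidates, $E_i$ is decided by at most $q_0$ queries about $i$: stop just before the reading that would cause it. By Step 2, $\mathbf P_i(E_i)\le\mathbf P_0(E_i)+1/4$.

In any run, at most $q/q_0=B/8$ blocks have more than $q_0$ target lists read. So at most $J/4$ of the events $E_i$ occur. Averaging over $i$ proves the claim.

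**4. Regret.** Fix a policy and consider its first $n'=\min\{n,\lfloor J/96\rfloor\}\asymp\nu$ slots. For a given group, simulate the policy and all other groups, stopping before either limit of Step 3 is exceeded. Step 3 shows that, with probability at least $1/2$, one of the following happens:

- (i) the group's targets are played more than $q$ times;
- (ii) its candidates are played more than $J/8$ times;
- (iii) its planted candidate is never played.

For one of these three events, the probabilities over the $r$ groups sum to at least $r/6$. We apply (6) in each case.

In case (i), the regret is at least $(hb/4)\,qr/6\gtrsim rhJ/\varepsilon^2$.

In case (ii), the expected number of candidate plays is at least $rJ/48\ge2rn'$. So the expected sum of $(s_C-r)_+$ over the slots is at least $rn'$, and the regret is at least $hb\,rn'/4$.

In case (iii), the regret is at least $ha\,rn'/6$.

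In every case the regret is $\gtrsim rh\min\{J/\varepsilon^2,\ \varepsilon b\nu\}$. By (5), $\varepsilon$ is within a factor of two of $\min\{1,(J/(b\nu))^{1/3}\}$. Substituting this value proves the lemma. ∎

### C. Proof of Lemma 4

Form $M$ classes of $k=\lfloor K/M\rfloor\ge16$ arms, and put $\varepsilon=\frac1{12}\min\{1,\sqrt{k/n}\}$. In each class, independently, one uniformly chosen *good* arm has mean $1/2+\varepsilon$. All other arms have mean $1/2$. A slot in which $p$ good arms are played costs at least $\varepsilon(M-p)$.

Fix a class, and order simultaneous plays by arm index. Let $T\le n$ count the plays of its good arm among the first $4n$ plays in the class. Compare with the instance in which this class has no good arm. There, an average arm receives at most $4n/k$ of these plays, and each such play contributes KL divergence at most $4\varepsilon^2$. The chain rule, Pinsker's inequality and Jensen's inequality give

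$$\mathbf E\,T\le\frac{4n}k+n\sqrt{\frac{8n\varepsilon^2}k}\le\frac n2.$$

At most $M/4$ classes receive more than $4n$ plays, and each good arm is played at most $n$ times. So the expected number of plays of good arms is at most $3Mn/4$. The regret is at least $\varepsilon Mn/4\gtrsim\min\{Mn,\sqrt{MKn}\}$. ∎
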